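\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\id}{\mathrm{Id}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\prox}{\mathrm{prox}}

\title{\bf Envelope Functions: A Direct Proof of the Quadratic Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Giselsson and F\"alt introduced an envelope function that contains the Moreau,
forward-backward, and Douglas-Rachford envelopes. Their main theorem bounds it
from above and below by quadratics. Its proof rests on four lemmas and on the
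characterization of smooth convex functions by cocoercivity.

In this paper, we prove the full theorem from the definitions, with one integral
and one application of the Cauchy-Schwarz inequality. The proof needs no lemma,
no auxiliary function, and no result from convex analysis. It also shows that
both bounds are attained.
\end{abstract}

\section{Introduction}

Several splitting methods search for a fixed-point of a composition $S_2S_1$ of
two nonexpansive gradient mappings. An envelope function turns this search into
the search for a stationary point of a differentiable function. Which smooth
optimization methods can then be used, and how fast they converge, depends on
the curvature of the envelope.

Patrinos, Stella, and Bemporad estimated this curvature for the forward-backward
envelope \cite{PSB_FB} and the Douglas-Rachford envelope \cite{PSB_DR} when one
term of the objective is convex quadratic. Giselsson and F\"alt \cite{GF} placed
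both in a common framework. Their main result, \cite[Theorem~3.1]{GF}, gives
quadratic upper and lower bounds whenever $S_1$ is affine and $S_2$ is averaged
and negatively averaged, and it improves the earlier smoothness constants. Its
special cases have since been used for coordinate descent \cite{CN} and for
accelerated splitting dynamics \cite{OJ}. Estimates for the forward-backward and
Douglas-Rachford envelopes beyond the quadratic case appear in \cite{ZGU}. We
know of no proof of the general theorem other than the one in \cite{GF}.

That proof passes from gradients to function values, back to gradients, and to
function values again. The first passage goes through firm nonexpansiveness and
cocoercivity. We avoid this round trip. The linearization error of the envelope
is a quadratic term minus an integral of increments of $S_2$ along a segment, and
the definition of averagedness already bounds the integrand. Integrating along a
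segment is the classical way to prove the descent lemma
\cite[Lemma~1.2.3]{Nesterov}, and it is also the last step in \cite{GF}. Our
observation is that this step can be applied straight to the definitions.

The paper contributes i) a self-contained proof of \cite[Theorem~3.1]{GF} that
consists of one identity and one inequality, and ii) a verification that neither
bound can be improved for any admissible choice of the parameters.

\section{Preliminaries}

\subsection{Notation}

The space $\reals^n$, $n\geq1$, carries an inner product
$\langle\cdot,\cdot\rangle$ with norm $\|\cdot\|$, and $\id$ is its identity
mapping. Results in \cite{GF} are numbered as in the arXiv version.

\subsection{Background}

We use the following operator properties, with the conventions of \cite{GF}.

\begin{definition}[Nonexpansive mappings]
We call $R:\reals^n\to\reals^n$ \emph{nonexpansive} when
$\|Rx-Ry\|\leq\|x-y\|$ for all $x,y\in\reals^n$.
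\end{definition}

\begin{definition}[Averaged and negatively averaged mappings]
Let $\theta\in(0,1]$. We call $T:\reals^n\to\reals^n$ \emph{$\theta$-averaged}
when $T=(1-\theta)\id+\theta R$ with $R$ nonexpansive, and
\emph{$\theta$-negatively averaged} when $-T$ has this form.
\end{definition}

\section{Envelope Functions}

We work in the following setting.

\begin{assumption}\label{ass}
The mappings $S_1,S_2:\reals^n\to\reals^n$ satisfy:
\begin{enumerate}[(i)]
\item $S_1x=Px+q$, with $P$ linear and self-adjoint and $q\in\reals^n$;
\item $S_2=\nabla f_2$, with $f_2:\reals^n\to\reals$ differentiable;
\item $S_2$ is $\alpha$-averaged and $\beta$-negatively averaged, where
$\alpha,\beta\in(0,1]$.
\end{enumerate}
\end{assumption}

\begin{remark}
By (iii) and the triangle inequality, $S_2$ is nonexpansive, hence continuous.
So these are Assumptions~3.1 and~3.2 of \cite{GF}, except that $P$ is not
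required to be nonexpansive.
\end{remark}

The envelope function of \cite{GF} and its gradient, which is given by the chain
rule, are
\begin{align}\label{eq:env}
F(x):=\tfrac12\langle Px,x\rangle-f_2(S_1x),\qquad
\nabla F(x)=Px-PS_2S_1x.
\end{align}

\subsection{Quadratic Bounds for the Envelope Function}

\begin{theorem}[{Giselsson and F\"alt \cite[Theorem~3.1]{GF}}]\label{thm}
Let Assumption~\ref{ass} hold, and set $\delta_\alpha=2\alpha-1$ and
$\delta_\beta=2\beta-1$. Then, for all $x,y\in\reals^n$,
\begin{align*}
\tfrac12\langle(P-\delta_\beta P^2)(x-y),x-y\rangle
&\leq F(x)-F(y)-\langle\nabla F(y),x-y\rangle\\
&\leq\tfrac12\langle(P+\delta_\alpha P^2)(x-y),x-y\rangle.
\end{align*}
\end{theorem}

\begin{proof}
Let $d=x-y$, $h=Pd$, and $u=S_1y$, so that $S_1x=u+h$. By \eqref{eq:env},
self-adjointness of $P$, and the fundamental theorem of calculus,
\begin{align}
F(x)-F(y)-\langle\nabla F(y),d\rangle
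&=\tfrac12\langle Pd,d\rangle
  -\big(f_2(u+h)-f_2(u)-\langle S_2u,h\rangle\big)\nonumber\\
&=\tfrac12\langle Pd,d\rangle
  -\int_0^1\langle S_2(u+th)-S_2u,h\rangle\,\mathrm{d}t.\label{eq:identity}
\end{align}
If $T=(1-\theta)\id+\theta R$ with $\theta\in(0,1]$ and $R$ nonexpansive, the
Cauchy-Schwarz inequality gives, for $t\geq0$,
\begin{align}\label{eq:cs}
\langle T(u+th)-Tu,h\rangle
=(1-\theta)t\|h\|^2+\theta\langle R(u+th)-Ru,h\rangle
\geq(1-2\theta)t\|h\|^2.
\end{align}
Taking $(T,\theta)=(S_2,\alpha)$ and $(T,\theta)=(-S_2,\beta)$ places the
integrand in \eqref{eq:identity} between $-\delta_\alpha t\|h\|^2$ and
$\delta_\beta t\|h\|^2$. Since
$\int_0^1t\|h\|^2\,\mathrm{d}t=\tfrac12\langle P^2d,d\rangle$, both bounds
follow.
\end{proof}

\begin{remark}
The upper bound uses only averagedness, and the lower bound only negative
averagedness. The operator $P$ may be singular or indefinite, and
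$\delta_\alpha$ or $\delta_\beta$ may be negative. The proof is unchanged in a
real Hilbert space with $P$ bounded.
\end{remark}

The convexity result of \cite{GF} follows at once.

\begin{corollary}
Let Assumption~\ref{ass} hold, and let the eigenvalues of $P$ lie in $[0,1]$.
Then $F$ is convex.
\end{corollary}

\begin{proof}
The eigenvalues of $P-\delta_\beta P^2$ have the form
$\lambda(1-\delta_\beta\lambda)$ with $\lambda\in[0,1]$, and are nonnegative
because $\delta_\beta\leq1$. By Theorem~\ref{thm}, $F$ lies above all its
tangent planes.
\end{proof}

The integrand in \eqref{eq:identity} is explicit when $S_2$ is a multiple of the
identity. This shows that the theorem is sharp.

\begin{proposition}
Fix a self-adjoint $P$, a vector $q$, and $\alpha,\beta\in(0,1]$. Some $f_2$
satisfies Assumption~\ref{ass} if and only if $\alpha+\beta\geq1$. In that case,
for each bound in Theorem~\ref{thm}, there is such an $f_2$ that gives equality
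for all $x,y\in\reals^n$.
\end{proposition}

\begin{proof}
Necessity was noted in \cite[Remark~2.3]{GF}. To see it, observe that
\eqref{eq:cs} holds for arbitrary $u$ and $h$. Its two instances with $t=1$ and
$h\neq0$ give $-\delta_\alpha\leq\delta_\beta$, that is, $\alpha+\beta\geq1$.

Conversely, let $-\delta_\alpha\leq\delta_\beta$ and
$f_2=\tfrac c2\|\cdot\|^2$. Then $S_2=c\,\id$ is $\alpha$-averaged for
$c\in[-\delta_\alpha,1]$ and $\beta$-negatively averaged for
$c\in[-1,\delta_\beta]$, so every $c\in[-\delta_\alpha,\delta_\beta]$ is
admissible. The right-hand side of \eqref{eq:identity} equals
$\tfrac12\langle(P-cP^2)d,d\rangle$. Take $c=\delta_\beta$ for the lower bound
and $c=-\delta_\alpha$ for the upper bound.
\end{proof}

\subsection{Relation to Earlier Proofs}

The proof in \cite[Appendices~A and~C]{GF} has five stages.
\begin{enumerate}[(i)]
\item Averagedness is restated as Lipschitz continuity of the gradient of a
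shifted function (Lemma~C.3).
\item This is converted into bounds on function values (Lemma~C.2). The
conversion uses two more auxiliary functions, the correspondence between
nonexpansive and firmly nonexpansive mappings \cite[Proposition~4.2]{BC}, and
the characterization of smooth convex functions by cocoercivity
\cite[Theorem~2.1.5]{Nesterov}.
\item Those bounds are converted back into inequalities for $\nabla f_2$
(Lemma~C.1), and a change of sign covers negative averagedness (Lemma~C.4).
\item The inequalities are transferred from $\nabla f_2$ to $\nabla F$
(Appendix~A).
\item The result is integrated (the other direction of Lemma~C.1).
\end{enumerate}
These lemmas are equivalences, and they have other uses in \cite{GF}. The theorem
needs from stages (i)--(iii) only the one-sided estimate \eqref{eq:cs}, for which
$T$ need not even be a gradient. Thus Lemma~C.2, both external results, and the
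return to gradients disappear. We keep the change of sign and one integration,
and \eqref{eq:identity} does the work of stages (iv) and (v).

For the Douglas-Rachford envelope, \cite[Theorem~2]{PSB_DR} obtains the lower
bound by writing the envelope as a quadratic plus a Moreau envelope composed with
an affine mapping. That argument is short, but it relies on the proximal form of
$S_2$ and on properties of the Moreau envelope. The smoothness constant comes
from a separate norm estimate and is in general larger than the one in
\cite{GF}.

There is little room for further simplification. With $P=\id$, $q=0$, and
$\alpha=\beta=1$, Theorem~\ref{thm} states that
\begin{align*}
|f_2(x)-f_2(y)-\langle\nabla f_2(y),x-y\rangle|\leq\tfrac12\|x-y\|^2
\end{align*}
whenever $\nabla f_2$ is nonexpansive. Up to scaling, this is the descent lemma.
Every proof of the theorem therefore proves that lemma too, and ours uses only
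the two tools of its textbook proof.

\section{Special Cases}

We indicate how the envelopes in \cite[Sections~4 and~5]{GF} fit
Theorem~\ref{thm}. Let $g$ be proper, closed, and convex, let $\gamma>0$, and let
$\prox_{\gamma g}(z)$ be the minimizer of $g+\tfrac1{2\gamma}\|\cdot-z\|^2$. It
is classical that $\prox_{\gamma g}$ is the gradient of a differentiable function
and that $2\prox_{\gamma g}-\id$ is nonexpansive, see \cite{Moreau,BC}. Hence,
for $\omega\in(0,2]$,
\begin{align*}
S_2=(1-\omega)\id+\omega\,\prox_{\gamma g}
=(1-\tfrac\omega2)\id+\tfrac\omega2(2\prox_{\gamma g}-\id)
\end{align*}
satisfies Assumption~\ref{ass} with $\alpha=\omega/2$ and $\beta=1$. The lower
bound is then given by $P-P^2$ and the upper bound by $P+(\omega-1)P^2$.

In the table below, $H$ is the Hessian of the convex quadratic term of the
objective. For generalized alternating projections (GAP), $g$ is the indicator
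function of a closed convex set, $N$ is the linear part of the projection onto an
affine set, and $\alpha_1,\alpha_2\in(0,2]$ are relaxation parameters. The last
column refers to $F$, and is to be scaled as in the second column.

\begin{center}
\begin{tabular}{lllll}
\hline
Name & Envelope & $P$ & $\omega$ & Upper bound\\
\hline
Moreau & $\gamma^{-1}F$ & $\id$ & $1$ & $\id$\\
Forward-backward & $\gamma^{-1}F$ & $\id-\gamma H$ & $1$ & $P$\\
Douglas-Rachford & $(2\gamma)^{-1}F$ & $2(\id+\gamma H)^{-1}-\id$ & $2$ & $P+P^2$\\
GAP & $F$ & $(1-\alpha_1)\id+\alpha_1N$ & $\alpha_2$ & $P+(\alpha_2-1)P^2$\\
\hline
\end{tabular}
\end{center}

The envelope for the alternating direction method of multipliers is the third
row applied to the dual problem.

\section{Conclusions}

We have derived the quadratic bounds of Giselsson and F\"alt, in full generality,
from the identity \eqref{eq:identity} and the inequality \eqref{eq:cs}. The
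argument uses neither convexity nor cocoercivity, and its bounds are attained for
all admissible parameters.

\end{document}
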